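# Label Noise Beyond Gaussian Mixtures: Distribution-Free Limits on Benign Overfitting in Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

On isotropic Gaussian mixtures, a linear classifier that interpolates $n$ noisy labels with $p=\Theta(n)$ parameters cannot be Bayes optimal. We ask whether the cause is the data model or the parameter count. For **every** data distribution and **every** interpolating linear classifier, we prove that the excess test logistic loss is $\Omega(n/p)$ when $p\ge n$, which is the optimal order. For the test error at noise rate $\rho$, we prove a lower bound $\exp(-O(p/\rho n))$ in three settings: every interpolator under a third-moment condition; basic $\ell_\infty$ and $\ell_1$ max-margin classifiers on every distribution; and two-layer ReLU networks with margin of order $(\rho n)^{-1/2}$ on every bounded distribution. Some such restriction is necessary. Without one, the exact threshold for vanishing test error is $p=2\rho n$, and a max-margin classifier for a specially built norm attains it.

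## 1 Introduction

Large models can fit corrupted labels and still predict well. In classification, this benign overfitting has been proved mainly under heavy overparameterization, where the number of parameters $p$ is far larger than the sample size $n$ (Chatterji & Long, 2021; Cao et al., 2021; Frei et al., 2022). Many practical models are much smaller.

Wen, Teng & Zhang (2023) observed that the validation loss of a ResNet on ImageNet rises during long training. They attributed this to label noise combined with *mild overparameterization*, $p=\Theta(n)$. In support, they proved that on an isotropic Gaussian mixture with noise rate $\rho$ and $p=rn$, the max-margin classifier has error at least $\exp(-O(r/\rho))$.

Their proof reads the error off a Gaussian tail, and image features are not Gaussian. The explanation is therefore convincing only if the failure survives a change of data. Could better features, or another optimizer, make $O(n)$ parameters enough?

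| Data | Classifier | Overfitting when $p=rn$ |
|---|---|---|
| Isotropic Gaussian mixture | $\ell_2$ max-margin | Error $\ge e^{-Cr/\rho}$ (Wen et al., 2023) |
| **Arbitrary** | **Any** linear interpolator | Excess loss $\ge c(\rho)/r$ (ours) |
| Third-moment condition | **Any** linear interpolator | Error $\ge e^{-Cr/\rho}$ (ours) |
| **Arbitrary** | Basic $\ell_\infty$ or $\ell_1$ max-margin | Error $\ge e^{-Cr/\rho}$ (ours) |
| **Arbitrary** bounded | Two-layer network, margin $\gtrsim(\rho n)^{-1/2}$ | Error $\ge e^{-Cr/\rho}$ (ours) |

*Table 1: Lower bounds under mild overparameterization and label noise.*

We study this question without a model for the data (see Table 1). Theorem 3.1 and Proposition 4.2 support the following statements:

- In test loss, mild overparameterization is never benign for linear models. No feature map, training algorithm or output temperature avoids this.
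- In test error, the Gaussian bound persists under a weak condition on the data alone, on the optimizer alone, or on the margin alone.
- If features and optimizer are designed together, $2\rho n$ parameters are asymptotically necessary and sufficient for vanishing test error.

We do not settle the test *error* of the Euclidean max-margin classifier when both the moment condition and the margin condition fail.

## 2 Related Works

The closest work is Wen et al. (2023), whose lower bound we recover, up to the constant in the exponent, as a special case. The closest distribution-free results concern regression. Muthukumar et al. (2020) bounded the excess square loss of all interpolators for several feature families. Holzmüller (2021) treated ridgeless regression with general nondegenerate features, and Ghosh & Belkin (2023) treated general linear predictors. A large square loss can be caused by rare large outputs, so these results do not bound the logistic loss or the classification error.

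**More related works on benign overfitting.** Exact errors of max-margin classifiers are known for Gaussian features (Montanari et al., 2019; Liang & Sur, 2022) and for certain feature maps that behave like Gaussian ones (Montanari et al., 2023). Stojanovic et al. (2022) give tight rates for the $\ell_1$ margin on Gaussian data. Buna et al. (2026) separate early stopping from interpolation on Gaussian mixtures. Barzilai & Shamir (2026) study general norms in regression with independent sub-Gaussian coordinates. These results are more precise than ours within their models.

**Parameter counting.** Description length controls the error of shortest programs and binary networks (Manoj & Srebro, 2023; Harel et al., 2024). Discretizing real weights, as in Bubeck & Sellke (2021), costs a logarithmic factor per parameter. For test error that factor enters an exponent, which gives a lower bound that vanishes with $n$. Our bounds have no such factor.

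**Neighborly polytopes.** We use the upper bound theorem (McMullen, 1970), in the form proved by Seidel (1995), and the sampling method of Clarkson & Shor (1989). Wagner & Welzl (2001) connected that theorem to arbitrary probability distributions. The factor two in our threshold is the one familiar from nonnegative sparse recovery (Donoho & Tanner, 2005).

## 3 Overfitting under Mild Overparameterization on Arbitrary Data

### 3.1 Classification with Arbitrary Features

**Clean data.** Let $(x,y)$ have any distribution on $\mathbb R^p\times\{-1,1\}$, possibly depending on $n$, and write $z=yx$. The vector $x$ may come from any feature map chosen independently of the sample. Examples are random features, a pretrained representation, and the tangent features of a deep network at initialization.

**Noisy data.** We observe $n$ independent pairs $(x_i,\tilde y_i)$ with $\tilde y_i=s_iy_i$. The sign $s_i$ is independent of $(x_i,y_i)$ and equals $-1$ with probability $\rho\in(0,1/2)$. A vector $w$ is an *interpolator* if $s_i\langle w,z_i\rangle>0$ for all $i$. Its clean test error and noisy test loss are
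$$\mathcal L_{01}(w)=\mathbb P(\langle w,z\rangle<0),\qquad \mathcal L_{\log}(w)=\mathbb E\log\big(1+e^{-s\langle w,z\rangle}\big).$$
When $y$ is a function of $x$, their Bayes values are $0$ and the binary entropy $H(\rho)$.

**Assumption 1.**

- [A1] The ratio $r=p/n\ge1$ is fixed.
- [A2] For some fixed $\kappa\ge1$ and all $w$, $\ \|\langle w,x\rangle\|_{L^3}\le\kappa\|\langle w,x\rangle\|_{L^2}<\infty$.

We assume [A1] throughout this section, and use [A2] only in Statement 2. It places no condition on the covariance or the labels. It holds for balanced two-class Gaussian mixtures, log-concave laws, and bounded-degree polynomial features of Gaussian inputs.

### 3.2 Training Procedure

Many optimizers are biased toward a solution of
$$\min_w\|w\|\quad\text{subject to}\quad s_i\langle w,z_i\rangle\ge1\ \text{ for all }i.\tag{1}$$
Under their respective step-size conditions, the norm is:

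- $\ell_2$ for SGD (Nacson et al., 2019);
- $\ell_1$ for coordinate descent, or small-step boosting (Gunasekar et al., 2018);
- $\ell_\infty$ for full-batch Adam without a stability constant (Zhang et al., 2024).

Our proofs do not use these results. We call a solution of (1) *basic* if it is an extreme point of the solution set. A unique solution is basic, and uniqueness holds almost surely for polyhedral norms whenever $x$ has a density (Appendix A.3).

We also consider two-layer networks $f(x)=\sum_{j\le m}a_j\sigma(\langle w_j,x\rangle)$ with both layers trained. Here $\sigma$ is 1-Lipschitz and positively homogeneous, the input lies in the unit ball of $\mathbb R^d$, and we set $p=md$. The error is $\mathcal L_{01}(f)=\mathbb P(yf(x)<0)$ and the normalized margin is
$$\gamma(f)=\frac{\min_i\tilde y_if(x_i)}{\sum_j|a_j|\|w_j\|_2}.$$
This covers ReLU networks. With $m=1$ and $\sigma(t)=t$, it covers linear classifiers with their Euclidean margin.

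### 3.3 Main Theorem

Below, $c$ and $C$ denote positive absolute constants, and $c(\rho)>0$ depends only on $\rho$.

**Theorem 3.1.** *For every data distribution, the following statements hold with probability $1-o(1)$ as $n\to\infty$.*

1. *Every interpolator satisfies*
$$\mathcal L_{\log}(w)-H(\rho)\ge c(\rho)/r.$$
2. *Under [A2], every interpolator satisfies*
$$\mathcal L_{01}(w)\ge\exp(-C\kappa^6r/\rho).$$
3. *Every basic solution of (1) satisfies*
$$\mathcal L_{01}(w)\ge\exp(-Cr/\rho)\ \text{ for }\ell_\infty,\qquad \mathcal L_{01}(w)\ge c\,(2er)^{-4/\rho}\ \text{ for }\ell_1.$$
4. *Every two-layer network with $\gamma(f)>0$ satisfies*
$$\mathcal L_{01}(f)\ge\big(c\min\{1,\rho n\gamma(f)^2\}\big)^{Cr/\rho}.$$

*The failure probability is at most $Ce^{-c\rho n}$ in Statements 1, 3 and 4, and $O_{r,\rho,\kappa}(n^{-1/2})$ in Statement 2.*

Statement 1 concerns the quantity that rises in the ImageNet experiment. Positive multiples of an interpolator are interpolators, so the gap remains after the best temperature scaling. Statements 1 and 2 apply even to a learner who knows the distribution.

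**Remark 1** (Comparison against the Gaussian analysis). The mixture of Wen et al. (2023) satisfies [A2] with $\kappa=3^{1/4}$, so Statement 2 extends their bound. They also ask how the linear parameter count relates to that of a network. Statement 4 answers the lower-bound side for two layers: the total number of weights replaces $p$, whatever the input dimension, as long as the margin is of order $(\rho n)^{-1/2}$.

## 4 Examples

### 4.1 Larger Models Help: The Rates Are Optimal

**Proposition 4.1.** *Let $z=(1,\xi)$ with $\xi\sim\mathcal N(0,I_{p-1})$, and let $r>1$. With probability $1-o(1)$, some interpolator satisfies*
$$\mathcal L_{\log}(w)-H(\rho)\le\frac{C(\rho)}{r-1},\qquad \mathcal L_{01}(w)\le\exp\Big(-\frac{(1-2\rho)^2(r-1)}{8\rho}\Big).$$

Thus the order $1/r$ in Statement 1 is optimal. So is the order $r/\rho$ of the exponent in Statement 2, for $\rho$ bounded away from $1/2$.

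### 4.2 Some Restriction Is Needed: An Exact Threshold

In this subsection we drop [A1].

**Proposition 4.2.** *Fix $\rho\in(0,1/2)$ and $\delta\in(0,1)$.*

1. *If $p\le(2-\delta)\rho n$, then for every distribution, with probability $1-o(1)$, every interpolator has $\mathcal L_{01}(w)\ge1400^{-4/\delta}$.*
2. *There are linearly separable distributions and norms in dimension $p=(2+o(1))\rho n$ such that, with probability $1-o(1)$, problem (1) is feasible and all its solutions have $\mathcal L_{01}(w)=o(1)$.*

So Statement 2 is false without [A2], and Statement 3 is false for general norms. The example also separates two meanings of benign overfitting. Its test error vanishes, while Statement 1, applied after padding with zero features, keeps its excess loss bounded away from zero.

## 5 Challenges in Proving Theorem 3.1

From now on we condition on the signs $s_i$ and index the mislabeled points as $z_1,\dots,z_k$. These are independent copies of $z$. Since $k\ge\rho n/2$ with probability at least $1-e^{-\rho n/8}$, Theorem 3.1 follows from the four results below. Each assumes $p\ge n\ge k\ge 1$.

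Let $\lambda=\log\frac{1-\rho}{\rho}$ be the Bayes logit, and define the memorization level
$$\operatorname{mem}(w)=1-\frac1{k\lambda}\sum_{i\le k}\max\{\langle w,z_i\rangle,0\}.$$
It is $0$ for the Bayes predictor and $1$ for every interpolator.

**Theorem 5.1** (Statement One). *For $\Delta\in(0,1]$, with probability at least $1-e^{-\Delta^2k/8}$, every $w$ with $\operatorname{mem}(w)\ge\Delta$ satisfies $\mathcal L_{\log}(w)-H(\rho)\ge c(\rho)\Delta^3k/p$.*

This also applies to iterates that have fitted the noise only in part. The proof represents a weighted sum of training outputs as a test expectation $\mathbb E[\Lambda g]$. For square loss it is enough to control the variance of $\Lambda$. The logistic loss grows only linearly, so $\Lambda$ must also be bounded. We build it one sample at a time from exchangeable leverage scores, as used by Holzmüller (2021), and freeze it wherever it becomes large, in the spirit of Lovett & Meka (2015).

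**Theorem 5.2** (Statement Two). *Assume [A1], [A2] and $k\ge\rho n/2$. With probability $1-O(n^{-1/2})$, every $w$ with $\langle w,z_i\rangle<0$ for all $i\le k$ satisfies $\mathcal L_{01}(w)\ge\frac12(32\kappa^4)^{-6}\exp(-192\kappa^6p/k)$.*

A moment condition bounds tails from above, whereas we need a lower bound in a data-dependent direction. We obtain it from the randomness of the sample. An explicit product reweights the test distribution so that its mean nearly matches that of the mislabeled points.

**Theorem 5.3** (Statement Three). *Suppose the unit ball of the norm is a polytope, and its proper faces span at most $M\ge1$ distinct linear subspaces of dimension at most $n$. With probability at least $1-2^{-k}$, every basic solution of (1) satisfies $\mathcal L_{01}(w)\ge1400^{-2}(2^nM)^{-2/k}$.*

A basic solution lies in one of $2^nM$ affine spaces of dimension $q\le k$ that do not depend on the mislabeled points. VC counting bounds the chance that such a space contains an interpolator with error $\varepsilon$ by $C^k\varepsilon^{k-q}$, which is useless at $q=k$. The upper bound theorem improves this to $C^k\varepsilon^{k-q/2}$. Informally, a narrow dip around a noisy point costs two free parameters, and a basic solution has only one to spend.

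**Theorem 5.4** (Statement Four). *With probability at least $1-2^{-k}$, every two-layer network with $\gamma(f)>0$ satisfies $\mathcal L_{01}(f)\ge(c\min\{1,k\gamma(f)^2\})^{Cp/k}$.*

The proof follows the randomized approximation method of Schapire et al. (1998). Rounding weights inside a ReLU creates a bias that adds up over neurons. We remove it with the multilevel estimator of Rhee & Glynn (2015), at a cost per weight that does not grow with the width.

## 6 Conclusions and Discussions

The phase change found on Gaussian mixtures is largely a consequence of the parameter count. For linear interpolators, vanishing excess test loss requires $p=\omega(n)$ on every distribution. Vanishing test error requires the same under any of three separate conditions, while the unrestricted threshold is $2\rho n$.

Two questions remain open. First, we conjecture that the Euclidean max-margin classifier also has a positive error floor on every distribution. Proposition 4.2 shows that a proof must use more than convexity. Second, our results cover deep networks only through fixed features, and we do not know whether Statement 4 extends to fully trained networks of greater depth.

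# Appendix

## A Detailed Proofs

We write $\mathbb E_z$ and $\mathbb P_z$ for averages over a test point with the sample held fixed.

### A.1 Proof of Theorem 5.1

Let $N=\lceil80p/\Delta\rceil$ and $\Lambda_0=0$. For $i=1,\dots,k$, apply Lemma B.1 to $\Lambda_{i-1}$ to obtain $D_i$ and $\omega_i$, and set $\Lambda_i=\Lambda_{i-1}+D_i(\cdot,z_i)$. Then $|\Lambda_i|\le2$ and $\mathbb E_z\Lambda_i^2\le7i/N$. Moreover, for every integrable affine $g$,
$$\mathbb E_z[\Lambda_kg]=\frac2N\sum_{i\le k}\omega_i(z_i)g(z_i).\tag{2}$$

The function $\omega_i$ depends only on $z_1,\dots,z_{i-1}$. Given these, $1-\omega_i(z_i)\in[0,1]$ has mean at most
$$\frac{14k+3(p+1)}{N}\le\frac{20p}{N}\le\frac\Delta4.$$
By the Azuma–Hoeffding inequality, $\sum_i(1-\omega_i(z_i))\le\Delta k/2$ with probability at least $1-e^{-\Delta^2k/8}$. This event does not depend on $w$, and we assume it holds.

Take $w$ with $\operatorname{mem}(w)\ge\Delta$ and finite test loss. Then $g(z)=1-\langle w,z\rangle/\lambda$ is integrable, and $\sum_i\min\{g(z_i),1\}=k\operatorname{mem}(w)$. Hence
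$$\sum_i\omega_i(z_i)g(z_i)\ge\sum_i\min\{g(z_i),1\}-\sum_i(1-\omega_i(z_i))\ge\frac{\Delta k}2,$$
and (2) gives $\mathbb E_z[\Lambda_kg]\ge\Delta k/N$.

Let $\psi(u)=\max_{|t|\le1}(tu-t^2/2)$ be the Huber function. Choosing $t=\Delta\Lambda_k(z)/7$ yields
$$\mathbb E_z\psi(g)\ge\frac{\Delta^2k}{7N}-\frac{\Delta^2}{98}\cdot\frac{7k}N=\frac{\Delta^2k}{14N}.$$

Finally, $\mathcal L_{\log}(w)=\mathbb E_z\phi(\langle w,z\rangle)$, where $\phi(t)=(1-\rho)\log(1+e^{-t})+\rho\log(1+e^t)$. This function has $\phi''>0$ and attains its minimum $H(\rho)$ at $\lambda$. It therefore grows quadratically near $\lambda$ and at least linearly away from it, so $\phi(t)-H(\rho)\ge c(\rho)\psi(1-t/\lambda)$. Since $N\le81p/\Delta$, the theorem follows. ∎

### A.2 Proof of Theorem 5.2

Constants in $O(\cdot)$ depend only on $r,\rho,\kappa$.

*Normalization.* Restrict to the span of the support and change coordinates so that $\mathbb Ezz^\top=I$. The dimension is at most $p$. Let $\bar z=z\,\mathbf 1\{\|z\|^2\le8\kappa^6p\}$. By Markov's inequality the discarded event has probability at most $1/(8\kappa^6)$. Hölder's inequality and [A2] then give
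$$I/2\preceq S:=\mathbb E\bar z\bar z^\top\preceq I.$$

*The reweighting.* Put $\mu=\mathbb E\bar z$ and
$$a_i(z)=\frac2k(\bar z_i-\mu)^\top S^{-1}\bar z,\qquad\Lambda(z)=\prod_{i\le k}(1+a_i(z)).$$
For fixed $z$, the $a_i(z)$ are independent and centered. Uniformly in $z$, we have $|a_i(z)|=O(1)$ and, by [A2], $\mathbb E|a_i(z)|^3=O(n^{-3/2})$. Define
$$u(z,z')=k\,\mathbb E[a_1(z)a_1(z')]=\frac4k\bar z^\top\Gamma\bar z',\qquad 0\preceq\Gamma=S^{-1}(S-\mu\mu^\top)S^{-1}\preceq2I.$$
Then $|u|\le U:=64\kappa^6p/k$. For independent test points $z,z'$, [A2] gives $\|u\|_{L^3}=O(n^{-1/2})$ and $\|\langle\bar z,\bar z'\rangle\|_{L^3}=O(n^{1/2})$.

Since $\mathbb E_z[a_i(z)\bar z]=\frac2k(\bar z_i-\mu)$, we have
$$\mathbb E_z[(\Lambda+1)\bar z]=\frac2k\sum_{i\le k}\bar z_i+v,\qquad v:=\mathbb E_z\Big[\Big(\Lambda-1-\sum_ia_i\Big)\bar z\Big].\tag{3}$$

*Three estimates.* First, products of the $a_i$ over different index sets are uncorrelated, and $|(1+u/k)^k-1-u|\le u^2e^U$. Thus
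$$\mathbb E\|v\|^2=\mathbb E_{z,z'}\Big[\langle\bar z,\bar z'\rangle\big((1+u/k)^k-1-u\big)\Big]=O(n^{1/2}\cdot n^{-1}).$$

Second, $\Lambda<0$ requires some $|a_i|>1$. Hence $\mathbb E\,\mathbb P_z(\Lambda<0)=O(n^{-1/2})$.

Third, $V=\mathbb E_z\Lambda^2$ has mean at most $e^U$. Its variance is $\mathbb E_{z,z'}[A^k-B^k]$, where, with $a=a_1(z)$ and $a'=a_1(z')$,
$$A=\mathbb E[(1+a)^2(1+a')^2],\qquad B=\mathbb E(1+a)^2\,\mathbb E(1+a')^2.$$
Both are $1+O(1/n)$, and $A-B=4u/k+O(n^{-3/2})$. Hence $\operatorname{Var}V=O(n^{-1/2})$.

Let $\varepsilon_0=\frac12(32\kappa^4)^{-6}e^{-3U}$. By the Markov and Chebyshev inequalities, with probability $1-O(n^{-1/2})$,
$$\|v\|\le\frac1{8\kappa^3},\qquad\mathbb P_z(\Lambda<0)\le\varepsilon_0,\qquad V\le4e^U.$$

*Conclusion.* Let $w$ be a unit vector with $\langle w,z_i\rangle<0$ for $i\le k$, and put $f=\langle w,\bar z\rangle$. By (3), $\mathbb E_z[(\Lambda+1)f]\le1/(8\kappa^3)$. Also
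$$\mathbb E_z|f|\ge\frac{(\mathbb E_zf^2)^2}{\mathbb E_z|f|^3}\ge\frac1{4\kappa^3}.$$
Pointwise,
$$|f|-(\Lambda+1)f\le(2+|\Lambda|)\,|f|\,\mathbf 1\{f<0\text{ or }\Lambda<0\}.$$
Hölder's inequality with exponents $2,3,6$ gives
$$\frac1{8\kappa^3}\le4e^{U/2}\kappa\,(\mathcal L_{01}(w)+\varepsilon_0)^{1/6},$$
that is, $\mathcal L_{01}(w)\ge\varepsilon_0$. ∎

### A.3 Proof of Theorem 5.3

Let $w$ be a basic solution. Let $F$ be the face of the unit ball with $w/\|w\|$ in its relative interior, and let $E=\operatorname{span}F$. In a neighborhood of $w$ in $E$, the norm equals a linear functional $\ell$ determined by $F$.

Suppose a nonzero $v\in E$ is orthogonal to every $z_i$ whose constraint is active at $w$. Then $w\pm tv$ is feasible for small $t$ and has norm $\|w\|\pm t\ell(v)$. Optimality forces $\ell(v)=0$, so both points are solutions. This contradicts extremality. Hence the active equations determine $w$ within $E$, and in particular $\dim E\le n$.

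Let $J$ be the set of correctly labeled active points, and put
$$\mathcal A_{E,J}=\{v\in E:\langle v,z_j\rangle=1\text{ for all }j\in J\}.$$
At most $k$ further equations reduce this space to the point $w$, so its dimension is at most $k$.

Now condition on the correctly labeled points. There are at most $2^nM$ spaces $\mathcal A_{E,J}$ with $\dim E\le n$ and $\dim\mathcal A_{E,J}\le k$, and they are independent of $z_1,\dots,z_k$. By Lemma B.3 with $q=k$, the probability that one of them contains an interpolator with error at most $\varepsilon$ is at most $2^nM(700\sqrt\varepsilon)^k$. For $\varepsilon=1400^{-2}(2^nM)^{-2/k}$, this equals $2^{-k}$. ∎

The cube has at most $3^p$ nonempty faces. The faces of the $\ell_1$ ball span coordinate subspaces, so there $M\le\sum_{j\le n}\binom pj\le(er)^n$. This gives Statement 3.

For the uniqueness claim in Section 3.2, suppose $x$ has a density. At any solution, optimality places $\ell$ in the span of the active $z_i$, viewed as functionals on $E$. Almost surely this requires at least $\dim E$ active points, and these then determine $w$ within $E$. The solution set is therefore finite. Being convex, it is a single point.

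### A.4 Proof of Theorem 5.4

Normalize $\sum_j|a_j|\|w_j\|_2=1$ and write $\gamma=\gamma(f)$. By homogeneity, we can split large neurons and add zero neurons to obtain
$$f(x)=\sum_{j=1}^{2m}\pm\sigma(\langle w_j,x\rangle),\qquad\|w_j\|_2\le1/m.$$

*An unbiased description.* Let $\tau=2^{-b}$ for an integer $b\ge1$, and let $h=\tau/(m\sqrt d)$. Treat each neuron $w$ independently, as follows. For each $l\ge0$, obtain $w^{(l)}$ by independent unbiased rounding of the coordinates of $w$ to the grid $h4^{-l}\mathbb Z$. Independently draw $L\ge0$ with $\mathbb P(L\ge l)=2^{-l}$. With $\sigma_l=\sigma(\langle w^{(l)},x\rangle)$, replace the neuron by
$$\hat\sigma=\sigma_0+\sum_{l=1}^L2^l(\sigma_l-\sigma_{l-1}).$$
Call the resulting function $F$.

The expectation telescopes, so $\mathbb E\hat\sigma=\sigma(\langle w,x\rangle)$. Also
$$|\hat\sigma-\sigma(\langle w,x\rangle)|\le3\sum_{l\ge0}2^l|\langle w^{(l)}-w,x\rangle|.$$
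By Hoeffding's inequality the $l$-th inner product has sub-Gaussian norm at most $Ch4^{-l}$, so the left side has sub-Gaussian norm at most $Ch$. Summing over neurons, and using $mh^2=\tau^2/p$, we get for every $x$ in the unit ball
$$\mathbb P(|F(x)-f(x)|\ge\gamma/2)\le\beta:=2\exp(-cp\gamma^2/\tau^2).$$

Each $w^{(l)}$ has norm at most $2/m$. By volume comparison, it belongs to a fixed set of at most $(13\cdot4^l/\tau)^d$ grid points. Give each possible description, consisting of $b$, the signs, the depths and the grid points, the weight
$$\pi(F)=2^{-b}\prod_{j=1}^{2m}\Big[2^{-L_j-2}\prod_{l=0}^{L_j}(13\cdot4^l/\tau)^{-d}\Big].$$
These weights do not depend on the data and sum to at most one. Our random description satisfies $\mathbb E\log(1/\pi(F))\le Cp\log(1/\tau)$.

*Counting descriptions.* Let $Q(F)=\mathbb P(yF(x)<-\gamma/2)$. To make this threshold part of the description, round $\gamma\le1$ down to a power of two and, if necessary, decrease it so that $k\gamma^2\le1$. This changes $\min\{1,k\gamma^2\}$ by a factor of at most four. We will take $\tau$ to be the largest power of two not exceeding $c_1k\gamma^2$, for a small absolute constant $c_1$. Then $b$ determines $\gamma$.

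For a fixed description, the probability that $y_iF(x_i)<-\gamma/2$ on at least $k/2$ mislabeled points is at most $2^kQ(F)^{k/2}$. By a union bound, with probability at least $1-2^{-k}$, every description with this property satisfies
$$Q(F)\ge\pi(F)^{2/k}/16.\tag{4}$$

*Conclusion.* The mislabeled points satisfy $y_if(x_i)\le-\gamma$. If $\beta\le1/8$, three applications of Markov's inequality give a realization $F$ such that:

- $y_iF(x_i)<-\gamma/2$ on at least $k/2$ mislabeled points;
- $Q(F)\le4(\mathcal L_{01}(f)+\beta)$;
- $\log(1/\pi(F))\le4Cp\log(1/\tau)$.

Since $p\ge k$ and $\tau\le1/2$, (4) gives $\mathcal L_{01}(f)+\beta\ge2\tau^{C_1p/k}$ for an absolute constant $C_1\ge3$. On the other hand, $\beta\le2\exp(-cp/(c_1k\tau))$. For $c_1$ small enough, this is at most $\tau^{C_1p/k}\le1/8$. Therefore $\mathcal L_{01}(f)\ge\tau^{C_1p/k}$, with $\tau\ge c_1k\gamma^2/2$. ∎

### A.5 Proof of Proposition 4.1

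Let $v$ be the minimum-norm solution of $\langle v,\xi_i\rangle=b_i:=s_i/(1-2\rho)-1$ for $i\le n$. Then $w=\lambda(1,v)$ is an interpolator. By the inverse Wishart law, $\|v\|^2$ is distributed as $\|b\|^2/\chi^2_{p-n}$. Hence
$$\|v\|^2\to\frac{4\rho(1-\rho)}{(1-2\rho)^2(r-1)}\quad\text{in probability}.$$
The test output has law $\mathcal N(\lambda,\lambda^2\|v\|^2)$, so the error is at most $\exp(-1/(2\|v\|^2))$. Since $\phi''\le1/4$, the excess loss is at most $\lambda^2\|v\|^2/8$. ∎

### A.6 Proof of Proposition 4.2

*Part 1.* With probability $1-o(1)$ we have $k\ge(1-\delta/4)\rho n$, and hence $k-p/2\ge\delta k/4$. Apply Lemma B.3 with $\mathcal A=\mathbb R^p$ and $\varepsilon=1400^{-4/\delta}$. The resulting probability is at most $2^{-k}$.

*Part 2.* Let $D=2\lceil\rho n+n^{2/3}\rceil$. Among polynomials of degree at most $D$, let
$$K=\Big\{g:\ g\ge0\text{ on }[0,1],\ \ 1\le\int_0^1g\le2\Big\}.$$
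This set is compact and convex, with nonempty interior. Let $\|(a,g)\|_K$ be the norm whose unit ball is the convex hull of $\pm(\{1\}\times K)$. Then $\|(a,g)\|_K\ge|a|$, and $\|(1,g)\|_K=1$ exactly when $g\in K$.

The parameter is $w=(a,b,g)$ with $b\in\mathbb R^{\lceil n^{2/3}\rceil}$, and its norm is $\|(a,g)\|_K+\|b\|_1$. The dimension is $(2+o(1))\rho n$. For $\eta>0$, define $z$ as follows.

- With probability $1-n^{-3/4}$, $\langle w,z\rangle=g(t)$ for a uniform $t\in[0,1]$.
- Otherwise, $\langle w,z\rangle=\eta(a+b_j)$ for a uniform index $j$. We call such points *rare*.

Take $y$ uniform and independent of $z$, and set $x=yz$. The vector $(1,0,1)$ separates the clean distribution.

Let $n_+$ and $n_-$ count the correctly and incorrectly labeled rare points. With probability $1-o(1)$, at most $D/2$ labels are flipped, the values $t_i$ are distinct, the rare points have distinct indices, and $n_+>n_-+1$. Fix such a sample. After multiplying $w$ by $\eta$, the constraints in (1) become
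$$s_i(a+b_{j_i})\ge1\ \text{ for rare points},\qquad s_ig(t_i)\ge\eta\ \text{ for the others}.$$
The first group implies
$$\|w\|\ge\big(\|(a,g)\|_K-|a|\big)+\big(|a|+n_+(1-a)_++n_-(1+a)_+\big).$$
The second bracket has its unique minimum $1+2n_-$ at $a=1$. Thus $\|w\|\ge1+2n_-$, with equality only if $a=1$ and $g\in K$.

Let $g_0\in K$ be a multiple of $\prod(t-t_i)^2$, where the product runs over mislabeled points that are not rare. Take $a=1$ and $g=g_0-\eta$, and let $b$ equal $-2$ at the mislabeled rare indices and zero elsewhere. This point is feasible for small $\eta$, and its norm tends to $1+2n_-$ as $\eta\to0$.

Hence the solutions stay bounded as $\eta\to0$, and all their limit points have $g\in K$. Every $g\in K$ is positive outside a finite set. So the largest test error among solutions has limit superior at most $n^{-3/4}$. The law of the variables $t_i,j_i,s_i$ does not depend on $\eta$. We can therefore fix $\eta=\eta_n$ small enough that, with probability $1-o(1)$, the problem is feasible and all solutions have error at most $2n^{-3/4}$. ∎

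## B Technical Lemmas

The first lemma represents the value of an affine function at one training point by a bounded weight on test points.

**Lemma B.1.** *Let $N\ge1$ be an integer and $\Lambda$ a measurable function with $|\Lambda|\le2$. There are functions $D(z,z_0)$ and $\omega(z_0)\in[0,1]$ such that, for every $z_0$:*

1. *$|\Lambda+D(\cdot,z_0)|\le2$;*
2. *$\mathbb E_z(\Lambda+D(\cdot,z_0))^2\le\mathbb E_z\Lambda^2+7/N$;*
3. *$\mathbb E_z[D(z,z_0)g(z)]=\frac2N\omega(z_0)g(z_0)$ for every integrable affine $g$.*

*Moreover, $1-\mathbb E_z\omega\le2\,\mathbb E_z\Lambda^2+3(p+1)/N$.*

*Proof.* Let $B=\{|\Lambda|\le1\}$, and let $\zeta_0,\dots,\zeta_N$ be independent copies of $z$. Let $\Pi$ be the orthogonal projection onto the column space of the matrix with rows $\mathbf 1_B(\zeta_j)(1,\zeta_j^\top)$. Define
$$G=\Big\{\zeta_0\in B,\quad\Pi_{00}\le\tfrac12,\quad\sum_{j=0}^N\Pi_{0j}\Lambda(\zeta_j)\le1\Big\},$$
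$$D(z,z_0)=2\,\mathbb E[\mathbf 1_G\Pi_{01}\mid\zeta_0=z_0,\zeta_1=z],\qquad\omega(z_0)=\mathbb E[\mathbf 1_G(1-\Pi_{00})\mid\zeta_0=z_0].$$
These are defined pointwise by integrating out the remaining variables.

We have $\sum_{j\ge1}\Pi_{0j}^2=\Pi_{00}(1-\Pi_{00})\le1/4$. Hence $|D|\le1$ and, by Jensen's inequality and symmetry, $\mathbb E_zD^2\le1/N$. Also $\Pi_{0j}=0$ when $\zeta_j\notin B$, so $D(\cdot,z_0)$ vanishes outside $B$. This proves the first item.

The event $G$ is symmetric in $\zeta_1,\dots,\zeta_N$. So for integrable $\varphi$,
$$\mathbb E_z[D\varphi]=\frac2N\,\mathbb E\Big[\mathbf 1_G\sum_{j\ge1}\Pi_{0j}\varphi(\zeta_j)\ \Big|\ \zeta_0=z_0\Big].$$
For $\varphi=\Lambda$ the sum is at most $3/2$ on $G$, which proves the second item. For affine $g$, the vector $(\mathbf 1_B(\zeta_j)g(\zeta_j))_j$ is fixed by $\Pi$. On $G$ the sum therefore equals $(1-\Pi_{00})g(z_0)$, which proves the third.

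Finally, exchangeability gives
$$\mathbb E\Pi_{00}=\frac{\mathbb E\operatorname{tr}\Pi}{N+1}\le\frac{p+1}N,\qquad\mathbb E\Big(\sum_{j=0}^N\Pi_{0j}\Lambda(\zeta_j)\Big)^2\le\mathbb E_z\Lambda^2,$$
where the second bound uses that $\Pi$ is a contraction. By Markov's inequality, $\mathbb P(G^c)\le2\mathbb E_z\Lambda^2+2(p+1)/N$. Now use $1-\mathbb E_z\omega\le\mathbb P(G^c)+\mathbb E\Pi_{00}$. ∎

The next lemma is the bound of Clarkson & Shor (1989), combined with the argument of Seidel (1995). We include the proof because the dependence on the dimension matters.

**Lemma B.2.** *Let $h_1,\dots,h_N$ be affine functions on $\mathbb R^q$, with $N\ge q\ge1$. The number of $k$-element sets of the form $\{i:h_i(w)<0\}$ is at most $2^{2q+k+1}(2eN/q)^{q/2}$.*

*Proof.* Choose one witness $w$ for each set. Add a small positive constant to every $h_i$, and then perturb the coefficients slightly. This preserves all the sets, places each witness in an open cell, and puts the hyperplanes in general position.

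Call a vertex of the arrangement *shallow* if at most $k$ functions are negative there. Each witness cell has a shallow vertex, and each vertex touches $2^q$ cells.

Keep each function independently with probability $1/2$, and let $P$ be the polyhedron on which all kept functions are nonnegative. A shallow vertex is a vertex of $P$ with probability at least $2^{-q-k}$.

To count the vertices of $P$, fix a generic linear functional. Of the $q$ edges at a vertex, at least half ascend or at least half descend. The vertex is therefore the unique minimizer or maximizer on a face defined by at most $q/2$ equations. So $P$ has at most $2\sum_{j\le q/2}\binom Nj\le2(2eN/q)^{q/2}$ vertices. Multiplying by $2^q\cdot2^{q+k}$ proves the lemma. ∎

**Lemma B.3.** *Let $1\le q\le2k$ and $0<\varepsilon\le1/2$. Let $\mathcal A$ be a fixed affine subspace of dimension at most $q$. Then*
$$\mathbb P\big(\exists w\in\mathcal A:\ \mathcal L_{01}(w)\le\varepsilon\text{ and }\langle w,z_i\rangle<0\text{ for all }i\le k\big)\le700^k\varepsilon^{k-q/2}.$$

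*Proof.* Let $N=\lceil k/\varepsilon\rceil\ge2k$. Extend $z_1,\dots,z_k$ by fresh independent copies of $z$ to a list of $N$ points.

On the event in question, fix a witness $w$. With conditional probability at least $(1-\varepsilon)^{N-k}\ge4^{-k}$, it is nonnegative on all the fresh points. In that case $\{1,\dots,k\}$ is exactly the negative set of an element of $\mathcal A$.

By exchangeability, every $k$-subset of the $N$ points is equally likely to be such a set. Apply Lemma B.2, adding dummy coordinates if $\dim\mathcal A<q$. The probability in question is then at most
$$4^k\,\frac{2^{2q+k+1}(2eN/q)^{q/2}}{\binom Nk}.$$
Since $q\le2k$, we have $(2eN/q)^{q/2}\le e^k(N/k)^{q/2}$. Also $\binom Nk\ge(N/k)^k$. The display is therefore at most
$$2(128e)^k(k/N)^{k-q/2}\le700^k\varepsilon^{k-q/2}.\qquad∎$$
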